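# The Approximation Threshold of Reconciliation Clustering without k

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconciliation $k$-median charges a set of $k$ centers both for serving the data points and for the pairwise distances among the centers. The second charge grows with every center opened, so the objective can determine the number of centers by itself. We ask how well it can be approximated when $k$ is not prescribed. The published algorithms, run for every $k$, give a factor of $6.5+\epsilon$.

We determine the exact answer. Let $\gamma$ be the positive solution of $2\gamma^2=1+2e^{-\gamma}$, and let $\rho=2\gamma^2\approx1.7788$. We give a randomized polynomial-time $(\rho+\epsilon)$-approximation, and we show that no factor below $\rho$ is achievable under the randomized Exponential Time Hypothesis. The problem is thus harder to approximate than $k$-median, although it has no cardinality constraint. In quasi-polynomial time the order is reversed: the threshold drops to about $1.5711$.

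## 1 INTRODUCTION

A committee should represent its electorate, and its members should be able to reach agreement. Ordozgoiti and Gionis (2019) captured both goals in the *reconciliation $k$-median* problem. Given clients $C$, facilities $F$, a metric $d$ and a parameter $\lambda\ge0$, one seeks a set $S$ of exactly $k$ facilities minimizing
$$\sum_{j\in C}d(j,S)+\frac\lambda2\sum_{i,i'\in S}d(i,i').$$
The two terms are the *service cost* and the *disagreement cost*. Spoerhase et al. (2023) gave a $(6.5+\epsilon)$-approximation. They guess an *anchor* facility and replace pairwise distances by distances to the anchor, which loses a factor of two in the disagreement cost.

Ordinary $k$-median needs its cardinality constraint, since otherwise every facility would be opened. The reconciliation objective does not, because a large committee already pays for its size. Moreover, unlike a fixed opening cost, $\lambda$ does not depend on the unit of length. This suggests letting the objective choose the size of the committee. We call the resulting problem *reconciliation median*. To our knowledge, its approximability has not been studied.

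**Our Contributions.** First, we give a $(\rho+\epsilon)$-approximation, where $\rho\approx1.7788$. This is below the factor of two that the analysis of the anchor reduction loses even with an exact facility-location solver.

Second, we prove that $\rho$ is optimal under the Exponential Time Hypothesis (ETH). For comparison, the thresholds of facility location and $k$-median are about $1.463$ and $1+2/e\approx1.736$.

Third, we show that the threshold in quasi-polynomial time is a smaller constant $\rho_1\approx1.5711$. Hence the lower bound of $\rho$ cannot be turned into NP-hardness unless NP has randomized quasi-polynomial algorithms.

**Our Techniques.** The disagreement cost is quadratic in the number of centers. If we *thin* a solution, opening each center only to the extent $\gamma<1$, the anchor's factor $2$ becomes $2\gamma^2$. A client with a backup facility within three times its optimal distance then pays a factor of $1+2e^{-\gamma}$. The constant $\rho$ balances these two losses.

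The difficulty is that many clients have no such backup. The center of such a client, however, is close to the client compared with its distance to the other centers. The client can then serve as a *landmark* that locates the center more accurately than the anchor does. A fixed-point argument finds weights for which thinning and landmarks together pay for every center. We then compute a fractional solution with comparable disagreement, and round it in steps small enough to nearly preserve a quadratic objective.

**Related Work.** For $k$-median, Cohen-Addad et al. (2025) obtained the factor $2+\epsilon$, and Byrka et al. (2026a) matched it by iterative rounding. OpenAI (2026) refined this rounding to $1+2/e+\epsilon$, matching the lower bound of Jain et al. (2002). Hajiaghayi et al. (2026) reproved the key inequality and isolated a one-step version, which we use as a black box. These works bound linear costs of the open facilities.

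Several of our tools are borrowed. Splitting large rounding steps appears in Byrka et al. (2026b). Landmarks resemble the leaders of Cohen-Addad et al. (2019), which are guessed in time exponential in $k$. We estimate average distances by weighted sampling, as in Chechik et al. (2015), and enumerate samples as in Arora et al. (1999). Our lower bound combines the coverage construction of Guha and Khuller (1999) with the hardness of dense constraint satisfaction.

## 2 THE APPROXIMATION THRESHOLD

### Preliminaries and Problem Definitions

**Definition 2.1.** An instance of REC MEDIAN is a tuple $(C,F,d,\lambda)$, where $C$ and $F$ are finite sets, $d$ is a rational metric on $C\cup F$, and $\lambda\geq0$ is rational. For nonempty $S\subseteq F$ let
$$f(S)=\sum_{j\in C}d(j,S),\qquad g(S)=\sum_{i,i'\in S}d(i,i').$$
The goal is to minimize $\mathrm{cost}(S)=f(S)+\frac\lambda2 g(S)$. The minimum is denoted by OPT.

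Throughout, $\gamma\approx0.94309$ and $\rho\approx1.77884$ satisfy $\rho=2\gamma^2=1+2e^{-\gamma}$, and $\delta=1-\gamma$. Randomized ETH states that 3-SAT on $n$ variables has no randomized $2^{o(n)}$-time algorithm.

**Theorem 2.2.** *For every constant $\epsilon>0$, there is a randomized polynomial-time algorithm for REC MEDIAN with expected cost at most $(\rho+\epsilon)\,\mathrm{OPT}$.*

**Theorem 2.3.** *Under randomized ETH, for every constant $\epsilon>0$, REC MEDIAN has no randomized polynomial-time $(\rho-\epsilon)$-approximation.*

For the algorithm we may assume that $\lambda>0$, that distinct facilities have positive distance, and that $1/\epsilon$ is an integer at least $2$. It suffices to obtain the ratio $\rho+\mathcal O(\epsilon)$. All hidden constants are absolute.

Fix an optimal solution $O$, and let $k=|O|$ and $G=g(O)$. Small solutions will be enumerated, so assume $k\geq2$. Following Spoerhase et al. (2023), let the anchor $i^*\in O$ minimize the sum of distances to $O$. For vectors indexed by $F$, write
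$$|y|=\sum_i|y_i|,\qquad \langle y\rangle=\sum_i|y_i|\,d(i,i^*),\qquad Q(y,y')=\sum_{i,i'}y_iy'_{i'}\,d(i,i').$$
We identify sets with their indicator vectors. Let $R$ be the power of two with $R/2<\langle O\rangle\le R$, and define the norm $\|y\|=|y|/k+\langle y\rangle/R$. The choice of $i^*$ and the triangle inequality give
$$\|O\|\le2,\qquad kR\le2G,\qquad |Q(y,y')|\le|y|\langle y'\rangle+|y'|\langle y\rangle\le kR\,\|y\|\|y'\|.\tag{1}$$
The algorithm tries all values of $k$, $i^*$ and $R$.

We measure service costs with the potential of OpenAI (2026), in the form used by Hajiaghayi et al. (2026). Let
$$A(v)=3-2(1-e^{-v})/v,\qquad A(0)=1.$$
This function is smooth, increasing and concave on $[0,1]$. A *partial assignment* of a client $j$ is a vector $u\ge0$ with mass $m=|u|\le1$. Its volume is $V=\sum_iu_id(j,i)$. For $v\in[0,1]$ and a backup distance $b\ge0$, define
$$\phi_v(u,b)=\big(A(v)+A'(v)(m-v)\big)V+(1-m)b .$$
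By concavity, the coefficient of $V$ is at least $A(m)\geq1$.

**Analysis.** Theorem 2.2 follows from two lemmas, proved in Sections 3 and 4. Let $k_0=56/\epsilon^2$.

**Lemma 2.4.** *Suppose that every set of at most $k_0$ facilities costs more than $(1+8\epsilon)\mathrm{OPT}$. In polynomial time we can compute a list of pairs $(S_0,y)$, with $i^*\in S_0\subseteq F$ and $y\in[0,1]^F$, one of which has the following properties.*

*(a) $\|S_0\|\le\epsilon$ and $\|y\|\le3$.*

*(b) $Q(y,y)\le(\rho+\mathcal O(\epsilon))\,G$.*

*(c) There are partial assignments $u^j\le y$ with $\sum_j\phi_\gamma(u^j,d(j,S_0))\le(\rho+\mathcal O(\epsilon))f(O)$.*

**Lemma 2.5.** *Let $i^*\in S_0\subseteq F$, $y\in[0,1]^F$, $v\in[0,1]$ and $\theta,H\ge1$. In time polynomial in the input size, $H$ and $1/\epsilon$, we can draw sets $S_1,S_2\subseteq F$ with the following properties, where $S=S_0\cup S_1\cup S_2$.*

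*(a) For every client $j$ and partial assignment $u\le y$, with $b=d(j,S_0)$, we have $\mathbb E\,d(j,S)\le(1+\epsilon)\phi_v(u,b)+|F|e^{-H}b$.*

*(b) $\mathbb P[i\in S_1]\le y_i$ for all $i$, and $\mathbb E\,g(S_1)\le Q(y,y)+2\theta\langle y\rangle$.*

*(c) $\|S_2\|\le3\|y\|/\theta$ always holds.*

*Proof of Theorem 2.2.* We enumerate all sets of size at most $k_0$. We also round every pair from Lemma 2.4, using $v=\gamma$ and $\theta=\epsilon k$. We return the cheapest set found.

We may assume the hypothesis of Lemma 2.4, and in particular $k>k_0$. Consider the good pair. Since OPT is at least $\lambda$ times the smallest distance between facilities, a polynomial $H$ makes the additive terms in Lemma 2.5(a) sum to at most $\epsilon\,\mathrm{OPT}$. Hence
$$\mathbb E f(S)\le(\rho+\mathcal O(\epsilon))f(O)+\epsilon\,\mathrm{OPT}.$$
Next, $\|S_0\|+\|S_2\|\le\epsilon+9/(\epsilon k)\le2\epsilon$ and $\mathbb E\|S_1\|\le3$. By (1),
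$$\mathbb E\,g(S)\le\mathbb E\,g(S_1)+\mathcal O(\epsilon kR)\le Q(y,y)+\mathcal O(\epsilon kR)\le(\rho+\mathcal O(\epsilon))\,G.$$
The two bounds prove the theorem. □

## 3 FRACTIONAL SOLUTIONS VIA THINNING

In this section we prove Lemma 2.4. We first turn $O$ into a weighted reference solution. We then describe a linear program that contains it and can be built from a constant number of guesses.

### 3.1 Landmarks

Compute a set $T$ of at most $k$ facilities with $f(T)\le4f(O)$, using the $k$-median algorithm of Arya et al. (2004). Let $t(j)$ be a facility of $T$ nearest to $j$. We allow two *routes* from a client $j$ to a facility $i$. The direct route has length $d(j,i)$, and the indirect route has length $d(j,t(j))+d(t(j),i)$.

The *landmarks* are the elements of the disjoint union of $T$ and $C$. Each $t\in T$ has capacity $c_t=1$. Each client $j$ has capacity $c_j=k\,d(j,T)/(\epsilon f(T))$, or zero if $f(T)=0$. The total capacity is at most $k+k/\epsilon$.

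**Lemma 3.1.** *Each client $j$ can be given a route to $O$, of length $\ell_j$, such that $\sum_j\ell_j\le(1+8\epsilon)f(O)$ and the following holds. Let $O'$ be the set of endpoints of these routes, and let $r_o$ be the shortest length of one ending in $o$. Each $o\in O'$ has a probability distribution $\pi_o$ on the landmarks within distance $r_o$ of $o$, and $\sum_o\pi_o(t)\le c_t$ for every landmark $t$.*

*Proof.* Partition the clients into clusters $C_o$ according to a nearest $o\in O$. Let $\bar r_o$ be the smallest radius around $o$ that contains clients of $C_o$ of total capacity at least one. If there is no such radius, let $\bar r_o=\infty$. Call $j\in C_o$ *inner* if $d(j,o)<\bar r_o$. The inner clients of each cluster have total capacity below one, so
$$\sum_{j\text{ inner}}d(j,T)\le\epsilon f(T)\le4\epsilon f(O).$$

For each $t\in T$, fix a nearest $o(t)\in O$. An inner client $j$ takes the indirect route to $o(t(j))$, whose length is at most $d(j,O)+2d(j,T)$. Every other client takes the direct route to its own center. This gives the bound on $\sum_j\ell_j$.

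Consider a shortest chosen route ending in $o$. If it belongs to an inner client $j$, let $\pi_o$ be the point mass at $t(j)$. Only $o(t)$ can use a landmark $t\in T$ in this way. Otherwise $r_o\ge\bar r_o$, and we spread $\pi_o$ over the clients of $C_o$ within distance $\bar r_o$, respecting their capacities. □

Since $\mathrm{cost}(O')\le(1+8\epsilon)\mathrm{OPT}$, the hypothesis of Lemma 2.4 gives $|O'|>k_0$.

### 3.2 Thinning the Reference Solution

Define
$$\omega(r,p)=\gamma\cdot\max\Big\{1,\frac{6p}{5p+2r}\Big\}\quad\text{for }p>0,\qquad\omega(r,0)=\gamma .$$
This is the extent to which we open a center whose nearest client is at distance $r$ and whose backup is at distance $p$. The function takes values in $[\gamma,1.2\gamma]$, so some centers receive a weight slightly above one. It is nonincreasing in $r$ and nondecreasing in $p$, and $\omega(r,\alpha p)\le\alpha\,\omega(r,p)$ for $\alpha\ge1$.

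The next two lemmas show that these weights are small enough for the disagreement cost and large enough for the service cost.

**Lemma 3.2.** *There are weights $(w_o)_{o\in O'}$ and a hub $s\in O'$ with the following property. Put $\Gamma=|w|$, $\mu=w/\Gamma$ and $P(x)=\sum_o\mu_od(x,o)$. Then $w_o=\omega(r_o,P(o))$ for all $o\in O'$, and*
$$\sum_{o\in O'}w_o\min\{P(o)+2r_o,\ d(o,s)+P(s)\}\le\rho\,G/\Gamma .$$

*Proof.* For every $w\in[\gamma,1.2\gamma]^{O'}$ we have $P(o)>0$. Thus $w\mapsto(\omega(r_o,P(o)))_o$ is a continuous map of this cube into itself. Let $w$ be a fixed point, which exists by Brouwer's theorem.

Let $o,o'$ be independent samples from $\mu$, and put
$$\Delta=\mathbb EP(o),\qquad\zeta=\Delta-\min_{x\in O'}P(x),\qquad Y=\mathbb E(\Delta-2r_o)_+ .$$
Let $J(s)=\mathbb E\min\{P(o)+2r_o,\ d(o,s)+P(s)\}$. If $s$ minimizes $P$ on $O'$, then $J(s)\le2P(s)=2\Delta-2\zeta$. If $s$ is drawn from $\mu$, then
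$$\mathbb E_sJ(s)\le\mathbb E\min\{P(o)+2r_o,\ P(o)+\Delta\}=2\Delta-Y.$$
Averaging these bounds with weights $\frac13$ and $\frac23$, we find a hub with
$$J(s)\le2\Delta-\tfrac23(\zeta+Y).\tag{2}$$

The fixed-point equation says that $\gamma/w_o=1-\beta_o$, where $\beta_o=(P(o)-2r_o)_+/(6P(o))$. Since $\mathbb E(P(o)-\Delta)_+=\mathbb E(\Delta-P(o))_+\le\zeta$, we have $6\,\mathbb E[\beta_oP(o)]\le\zeta+Y$. Therefore
$$\frac{\rho\,g(O')}{\Gamma^2}=2\,\mathbb E\big[(1-\beta_o)(1-\beta_{o'})d(o,o')\big]\ge2\Delta-4\,\mathbb E[\beta_oP(o)]\ge2\Delta-\tfrac23(\zeta+Y).$$
Together with (2) and $g(O')\le G$, this gives $\Gamma J(s)\le\rho G/\Gamma$. □

**Lemma 3.3.** *Let $b\ge0$, and let $(x_e)$ be a probability distribution on the routes $e$ of a client, with lengths $\ell_e$. Suppose that $\sum_{e\text{ ending in }i}x_e\,\omega(\ell_e,(b-\ell_e)_+)\le y_i$ for all $i$. Then some partial assignment $u\le y$ satisfies $\phi_\gamma(u,b)\le\rho\sum_ex_e\ell_e$.*

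*Proof.* We use $\gamma A(\gamma)+3\delta=\rho$, together with $A(\gamma)\approx1.70516$ and $A'(\gamma)\approx0.54714$.

If $b=0$, take $u=0$. Otherwise scale the distances so that $b=3$. A route of length $\ell$ then has weight $\gamma+\psi(\ell)$, where $\psi(\ell)=\gamma(1-\ell)/(5-\ell)$ for $\ell<1$ and $\psi(\ell)=0$ otherwise.

Take expectations over the route, and put $\bar\ell=\mathbb E\ell$ and $W=\gamma+\mathbb E\psi$. As $\psi$ is nonincreasing, Chebyshev's association inequality gives $\mathbb E[(\gamma+\psi)\ell]\le W\bar\ell$. For $m\le\min\{W,1\}$, place mass $(m/W)x_e(\gamma+\psi(\ell_e))$ on the endpoint of each route $e$. This gives a partial assignment $u\le y$ of mass $m$ and volume
$$V\le(m/W)\,\mathbb E[(\gamma+\psi)\ell]\le m\bar\ell .$$

If $\bar\ell\ge1$, take $m=\gamma$. Then $\phi_\gamma\le\gamma A(\gamma)\bar\ell+3\delta\le\rho\bar\ell$.

If $W\ge1$, take $m=1$. Then $\phi_\gamma\le(A(\gamma)+\delta A'(\gamma))\bar\ell\le1.74\,\bar\ell$.

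Otherwise take $m=W$. Now $V\le1$, and so
$$\begin{aligned}\phi_\gamma&\le\mathbb E\big[A(\gamma)(\gamma+\psi)\ell+A'(\gamma)\psi+3(\delta-\psi)\big]\\&=\rho\bar\ell+\mathbb E\big[3\delta(1-\ell)-\psi\cdot(3-A'(\gamma)-A(\gamma)\ell)\big].\end{aligned}$$
The last bracket is nonpositive for $\ell\ge1$. For $\ell<1$ it is nonpositive provided that
$$3\delta(5-\ell)\le\gamma\,(3-A'(\gamma)-A(\gamma)\ell).$$
Both sides are linear in $\ell$. At $\ell=0$ the left side is below $0.86$ and the right side exceeds $2.3$. At $\ell=1$ the left side is below $0.69$ and the right side exceeds $0.70$. □

### 3.3 The Linear Program

We guess the hub $s$ and add it as a further landmark, with capacity $k$. The total capacity is now at most $3k/\epsilon$. We also guess two samples of constant size.

**The backup set.** Let $S_0$ consist of $i^*$ and $n_1=7/\epsilon$ independent samples from $\mu$. Put $y^\circ_o=\max\{w_o,\omega(r_o,d(o,S_0))\}$ for $o\in O'$, and extend $w$ and $y^\circ$ by zero to $F$. Then
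$$y_o^\circ\le w_o\max\{1,\ d(o,S_0)/P(o)\}.$$
By Markov's inequality, $\mathbb P[d(o,S_0)>\alpha P(o)]\le\alpha^{-n_1}$ for $\alpha\ge1$. Integrating gives
$$\mathbb E\|y^\circ-w\|\le\|w\|/(n_1-1)\le\epsilon/2.$$
Since $\mu_o\le1.2/|O'|$, we also have $\mathbb E\|S_0\|\le4n_1/|O'|\le\epsilon/2$. We fix an outcome with $\|y^\circ-w\|+\|S_0\|\le\epsilon$.

**An estimate of $P$.** Let $D=P(i^*)$, which is positive. Draw $o_1,\dots,o_{n_2}$ independently, choosing $o$ with probability $\mu_od(o,i^*)/D$. For a number $\hat D$ with $|\hat D-D|\le\epsilon^2D$, define
$$\hat P(x)=d(x,i^*)+\frac{\hat D}{n_2}\sum_{l=1}^{n_2}\frac{d(x,o_l)-d(x,i^*)}{d(o_l,i^*)}.\tag{3}$$
Each summand lies in $[-1,1]$ and has mean $(P(x)-d(x,i^*))/D$. With $n_2=\epsilon^{-4}$, we get $\mathbb E|\hat P(x)-P(x)|\le2\epsilon^2D$. We fix an outcome with
$$\mathrm{Err}:=\sum_t2c_t\,|\hat P(t)-P(t)|\le12\epsilon kD .$$
Since $\Gamma D=\langle w\rangle\le2R$, it follows that $\Gamma\cdot\mathrm{Err}=\mathcal O(\epsilon G)$.

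Let $L$ and $B$ be $\sum_j\ell_j$ and $\rho G/\Gamma+\mathrm{Err}$, respectively, rounded up to powers of $1+\epsilon$ (zero stays zero). There are polynomially many choices for $s$, $S_0$, $(o_l)$, $\hat D$, $L$ and $B$. The algorithm tries them all, and we analyze the correct choice.

**The constraints.** For a route $e$ of client $j$, put $\omega_e=\omega(\ell_e,(d(j,S_0)-\ell_e)_+)$. The program has nonnegative variables $x_e$ for routes, $y_{it}$ for facility–landmark pairs, and $y_i^+$ for facilities. Writing $y_i=y_i^++\sum_ty_{it}$, we require
$$\begin{aligned}
&\textstyle\sum_{e\text{ from }j}x_e=1&&\text{for all }j,\\
&\textstyle\sum_{e\text{ from }j\text{ to }i}\omega_ex_e\le y_i&&\text{for all }j,i,\\
&\textstyle\sum_iy_{it}\le2c_t&&\text{for all }t,\\
&\textstyle\sum_e\ell_ex_e\le L,\\
&\textstyle\sum_{i,t}y_{it}\big(d(i,t)+\hat P(t)\big)\le B,\\
&\|y\|\le3,\quad\|y^+\|\le\epsilon .
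\end{aligned}$$
The capacities prevent a solution from concentrating on the few landmarks where $\hat P$ is inaccurate.

**Lemma 3.4.** *The program has a feasible solution with $y=y^\circ$. Every feasible solution satisfies $Q(y,y^\circ)\le(\rho+\mathcal O(\epsilon))\,G$.*

*Proof.* Use the routes from Lemma 3.1. If the route $e$ of client $j$ ends in $o$, then $\ell_j\ge r_o$ and $d(j,S_0)-\ell_j\le d(o,S_0)$. Hence $\omega_e\le y_o^\circ$.

Set $y^+=y^\circ-w$. If the first term attains the minimum for $o$ in Lemma 3.2, set $y_{ot}=w_o\pi_o(t)$. Otherwise set $y_{os}=w_o$. The capacity and norm constraints hold by the choice of $S_0$ and because all weights are at most $1.2\gamma$. The function $P$ is 1-Lipschitz, so $d(o,t)+P(t)\le P(o)+2r_o$ on the support of $\pi_o$. Lemma 3.2 therefore gives
$$\sum_{i,t} y_{it}\big(d(i,t)+\hat P(t)\big)\le\rho G/\Gamma+\mathrm{Err}\le B.$$

Now take any feasible solution. Since $P(i)\le d(i,t)+P(t)$,
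$$Q(y-y^+,w)=\Gamma\sum_{i,t}y_{it}P(i)\le\Gamma(B+\mathrm{Err})\le(\rho+\mathcal O(\epsilon))\,G .$$
By (1), the left side differs from $Q(y,y^\circ)$ by $\mathcal O(\epsilon G)$. □

*Proof of Lemma 2.4.* The function $Q(y,y)$ is not convex, but by Lemma 3.4 an approximately stationary point suffices. We find one by the method of Frank and Wolfe (1956).

Start from any feasible solution $y$. By linear programming, find a feasible $y'$ minimizing $Q(y,y')$. If $Q(y,y')\ge Q(y,y)-\epsilon kR$, stop. Otherwise move all variables an $\epsilon/36$ fraction of the way toward the new solution, and repeat.

By (1), $Q(y'-y,y'-y)\le36kR$, so each move decreases $Q(y,y)$ by at least $\epsilon^2kR/36$. As $0\le Q(y,y)\le9kR$, we stop after $\mathcal O(\epsilon^{-2})$ moves. At that point
$$Q(y,y)\le Q(y,y^\circ)+\epsilon kR,$$
and Lemma 3.4 gives (b). Property (a) holds by construction. Lemma 3.3 gives partial assignments of total potential at most $\rho L$, which proves (c). Finally, replacing each $y_i$ by $\min\{y_i,1\}$ preserves all three properties. □

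## 4 ROUNDING IN SMALL STEPS

In this section we prove Lemma 2.5. Preserving marginal probabilities is not enough, because positive correlations increase the disagreement cost. We start from the following known rounding step.

**Theorem 4.1** (OpenAI, 2026; Hajiaghayi et al., 2026)**.** *Let $z$ assign values in $(0,1]$ to finitely many, possibly co-located, facilities, with $|z|\ge1$. Let $v\in[0,1]$ and $\tau>0$. One can efficiently compute numbers $q_{hi}\in[0,1]$ with the following properties.*

*(a) $q_{ii}=1$ and $\sum_hz_hq_{hi}=1$ for all $i$.*

*(b) If $q_{hi}>0$ and $q_{h'i}<1$, then $d(i,h)\le2d(i,h')$.*

*(c) Let $u\le z$ be a partial assignment of a client $j$, with mass $m$ and volume $V$. Let $b\ge0$ and $b^h=\min\{b,d(j,h)\}$. There are vectors $u^h$ with $0\le u_i^h\le(1-q_{hi})u_i$ such that*
$$\sum_hz_h\big(\phi_v(u^h,b^h)-\phi_v(u,b)\big)\le\big(vA''(v)(m-v)+2\tau\big)V .$$

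In Hajiaghayi et al. (2026), parts (a) and (b) follow from equations (7) and (8), where $\widehat P\le1/2$. Part (c) is Corollary 3.6 together with equation (23). Its proof uses nothing about $b$ beyond the rule defining $b^h$.

**The procedure.** We perform $\lceil H/\tau\rceil$ steps, where $\tau$ is a sufficiently small constant multiple of $\epsilon/(H|F|)$. Initially $S_1=S_2=\emptyset$. One step is as follows.

1. Let $z$ consist of the positive entries of the current $y$ and a dummy copy of $i^*$ with value $1$. Compute $q$ by Theorem 4.1, and put $K_h=\max\{1,\ \theta^{-1}\sum_{i\in F}y_iq_{hi}\}$.
2. Select at most one facility, choosing $h$ with probability $\tau z_hK_h$.
3. If $h$ is selected, multiply each $y_i$ by $1-q_{hi}/K_h$. Unless $h$ is the dummy, add it to $S_1$ if $K_h=1$ and to $S_2$ otherwise.
4. Replace $v$ by $(1-\tau)v$.

By Theorem 4.1(a), the probabilities in line 2 sum to at most $\tau(2|F|+1)\le1$, and the expected decrease of $y_i$ is $\tau y_i$. Let $\nu\ge0$ denote the vector removed from $y$ in a step. We always have $|\nu|\le\theta$, with equality if the selected facility has $K_h>1$.

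*Proof of Lemma 2.5.* **(a)** We maintain a partial assignment $u\le y$ and the distance $b$ from $j$ to the current set $S$. When $h$ is selected, we replace $u$ by
$$u'=(1-1/K_h)\,u+u^h/K_h.$$
This vector is bounded both by $u$ and by the new $y$.

On the segment from $u$ to $u^h$, the function $\phi_v(\cdot,b^h)$ is quadratic. Its leading coefficient is $A'(v)$ times the drop in mass times the drop in volume. This is nonnegative, so the function is convex on the segment. Since $\phi_v$ is also nondecreasing in $b$,
$$\phi_v(u',b^h)-\phi_v(u,b)\le\big(\phi_v(u^h,b^h)-\phi_v(u,b)\big)/K_h .$$
The factor $1/K_h$ cancels the factor $K_h$ in the selection probability. Thus lines 2 and 3 increase the expected potential by at most $\tau\,(vA''(v)(m-v)+2\tau)V$.

We have $\partial\phi_v/\partial v=A''(v)(m-v)V$. Line 4 therefore changes the potential by
$$-\tau vA''(v)(m'-v)V'+\mathcal O(\tau^2V'),$$
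where $m'$ and $V'$ are the new mass and volume. These equal $m$ and $V$ except with probability $\mathcal O(\tau|F|)$. The first-order terms cancel, and the expected increase in a whole step is $\mathcal O(\tau^2|F|V)$.

The volume never increases and is initially at most the potential. By the choice of $\tau$, the expected final potential is at most $1+\epsilon$ times the initial one. At the end, $b\le\phi_v(u,b)+mb$. Moreover, $b$ has not increased and $\mathbb Em\le\mathbb E|y|\le|F|e^{-H}$. This proves (a).

**(b)** Let $p$ be the current $y$ plus the indicator vector of $S_1$. In one step, $i$ joins $S_1$ with probability at most $\tau y_i$. Hence the change $\xi$ of $p$ has nonpositive conditional expectation in each coordinate. This gives the marginal bound, and also $\mathbb E\,Q(p,\xi)\le0$.

The vector $\xi$ equals $-\nu$, possibly plus a unit vector. Since distances are nonnegative and $d(h,h)=0$,
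$$Q(\xi,\xi)\le Q(\nu,\nu)\le2\theta\langle\nu\rangle .$$
The vectors $\nu$ sum to at most the initial $y$. So $Q(p,p)$ increases in expectation by at most $2\theta\langle y\rangle$ overall. Its final value is at least $g(S_1)$.

**(c)** Suppose that $h$ is added to $S_2$, and let $\nu_i>0$. Then $q_{hi}>0$. The dummy $h'$ has $z_{h'}=1$, while $z_iq_{ii}>0$, so $q_{h'i}<1$. Theorem 4.1(b) and the triangle inequality give $d(h,i^*)\le3d(i,i^*)$. As $|\nu|=\theta$, it follows that $\|\{h\}\|\le3\|\nu\|/\theta$. Summing over the steps proves (c). □

**Numerical precision.** The substitution $y=\gamma y'$ makes the coefficients of the linear program rational, and its bounds can be rounded up. In the procedure, we round $y$ and $v$ down to polynomially many bits after each step, and truncate $u$ accordingly. This preserves (b) and (c), and changes the potential by an exponentially small amount.

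## 5 A MATCHING LOWER BOUND

We use two known hardness results.

**Theorem 5.1** (Dinur and Manurangsi, 2018)**.** *Fix $\eta>0$. Consider constraint satisfaction instances with $N$ variables, an alphabet $\Sigma$ given in the input, and one constraint on every pair of variables. Under ETH, no polynomial-time algorithm distinguishes satisfiable instances from those in which every assignment satisfies at most an $\eta$ fraction of the constraints.*

The proof is a reduction from 3-SAT, so it also applies to randomized algorithms under randomized ETH.

**Theorem 5.2** (Feige, 1998; Ezra et al., 2024, Proposition 3.2)**.** *Fix $M>1$ and a sufficiently small $\eta>0$. Given a set system $(U,\mathcal X)$ and an integer $h$, it is NP-hard to distinguish the following two cases. In the first, some $h$ sets cover $U$. In the second, for every $x\le M$, any $xh$ sets cover at most $(1-e^{-x}+\eta)|U|$ elements.*

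*Proof of Theorem 2.3.* Choose a large integer $M$ and let $\eta=M^{-3}$. Take an instance $\Pi$ from Theorem 5.1. We may assume $N\ge M^3$, since otherwise $\Pi$ can be solved by enumeration. Satisfiability of $\Pi$ is in NP. By Theorem 5.2 we can therefore compute $(U,\mathcal X,h)$ that is in the first case if $\Pi$ is satisfiable, and in the second case otherwise.

For every variable $a$, create clients $(a,e)$ for $e\in U$, and facilities $(a,X,\sigma)$ for $X\in\mathcal X$ and $\sigma\in\Sigma$. The distances between distinct points are as follows.

- Two clients are at distance $2$.
- Client $(a,e)$ and facility $(a',X,\sigma)$ are at distance $1$ if $a=a'$ and $e\in X$, and at distance $3$ otherwise.
- Facilities $(a,X,\sigma)$ and $(a',X',\sigma')$ are at distance $2$ if $a=a'$, or if $(\sigma,\sigma')$ satisfies the constraint on $a,a'$. Otherwise they are at distance $4$.

A two-edge path of length $2$ joins two clients or two facilities of the same variable. One of length $3$ joins a client and a facility. Hence $d$ is a metric.

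Let $n=N|U|$, $K=Nh$, $\kappa=e^{-\gamma}/(2\gamma)\approx0.2065$ and $\lambda=\kappa n/K^2$. Replacing $\kappa$ by a close rational changes all costs by an arbitrarily small factor.

If $\Pi$ is satisfiable, open the covering sets for every variable, labeled by a satisfying assignment. This costs at most $(1+\kappa)n$.

Suppose instead that no assignment satisfies more than an $\eta$ fraction of the constraints, and let $S$ be any solution. If $|S|>5K$, then $g(S)\ge|S|^2$, so $\mathrm{cost}(S)\ge12.5\,\kappa n>\rho(1+\kappa)n$. We may thus assume $|S|\le5K$.

Call a variable *crowded* if $S$ contains more than $Mh$ of its facilities. At most $5N/M$ variables are crowded. Let $S'$ be $S$ without their facilities. Let $x_ah$ be the number of facilities of variable $a$ in $S'$, and let $x=|S'|/K$ be the average of the $x_a$.

The clients of an uncrowded variable pay at least $(1+2e^{-x_a}-2\eta)|U|$. Those of a crowded variable pay at least $|U|=(1+2e^{-x_a}-2)|U|$. By convexity,
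$$f(S)\ge n\,(1+2e^{-x}-2\eta-10/M).$$

At most $N(Mh)^2$ ordered pairs in $S'$ belong to a common variable. To count the other pairs at distance $2$, list the labels of each variable's facilities in $S'$, with multiplicity, and pad each list to length $Mh$. Pick one entry of each list uniformly and independently. The resulting assignment satisfies at most $\eta N^2$ ordered pairs of variables. Taking expectations, there are at most $\eta N^2(Mh)^2$ such pairs of facilities. All remaining pairs are at distance $4$, so
$$g(S)\ge4K^2\big(x^2-M^2(\eta+1/N)\big)\ge4K^2(x^2-2/M).$$

Altogether,
$$\mathrm{cost}(S)\ge n\,\big(1+2e^{-x}+2\kappa x^2-\mathcal O(1/M)\big).$$
The function $1+2e^{-x}+2\kappa x^2$ is convex, and by the choice of $\kappa$ its derivative vanishes at $x=\gamma$. Its minimum is therefore $\rho(1+\kappa)$. The optimal costs in the two cases differ by a factor of at least $\rho-\mathcal O(1/M)$. For large $M$, repeated runs of a $(\rho-\epsilon)$-approximation would distinguish them, contradicting Theorem 5.1. □

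## 6 CONCLUSION, LIMITATIONS, AND FUTURE WORK

When the reconciliation objective chooses the number of centers, its polynomial-time approximation threshold is $\rho\approx1.7788$ under randomized ETH. Appendix A determines the threshold in quasi-polynomial time.

Our algorithm is not practical, since it enumerates samples of size $\epsilon^{-4}$. It is randomized, and it relies on Theorem 4.1, which comes from recent preprints. The lower bound extends to the variant with at most $k$ centers, by taking $k=|F|$. The algorithm does not, because it may open more facilities than the optimum. The threshold of that variant remains open, as do the thresholds for $C=F$ and for Euclidean metrics.

## A THE THRESHOLD IN QUASI-POLYNOMIAL TIME

Let $\gamma_1\approx1.2534$ and $\rho_1\approx1.5711$ satisfy $\rho_1=\gamma_1^2=1+2e^{-\gamma_1}$.

**Theorem A.1.** *For every constant $\epsilon>0$, REC MEDIAN has a randomized quasi-polynomial-time $(\rho_1+\epsilon)$-approximation, and it is NP-hard to approximate within $\rho_1-\epsilon$.*

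*Proof.* **Algorithm.** By enumeration we may assume $k>k_0$. Let $\mu$ be uniform on $O$ and $P(x)=\sum_o\mu_od(x,o)$, so that $D=P(i^*)\le R/k$. Take $n_2=\lceil2\epsilon^{-2}\ln(4|F|)\rceil$ in (3). By Hoeffding's inequality, some sample gives $|\hat P(i)-P(i)|\le2\epsilon R/k$ for all $i\in F$. We guess this sample in quasi-polynomial time.

We also guess upper bounds $L$ and $B$ within a factor $1+\epsilon$ of $f(O)$ and $G/k+4\epsilon R$. Consider the program
$$\sum_ix_{ij}=1,\qquad 0\le x_{ij}\le y_i\le1,\qquad \sum_{i,j}x_{ij}d(i,j)\le L,\qquad \sum_iy_i\hat P(i)\le B,\qquad \|y\|\le2 .$$
The solution $O$ is feasible. Every feasible $y$ satisfies
$$Q(y,O)=k\sum_iy_iP(i)\le k(B+4\epsilon R)=(1+\mathcal O(\epsilon))\,G.$$
The iteration in the proof of Lemma 2.4 thus finds a feasible $y$ with $Q(y,y)\le(1+\mathcal O(\epsilon))G$.

Apply Lemma 2.5 with $S_0=\{i^*\}$, $v=1$ and $\theta=\epsilon k$. Client $j$ has initial potential $(1+2/e)V_j$, where $V_j=\sum_ix_{ij}d(i,j)$. We then augment at random, in the spirit of Hajiaghayi et al. (2026). Give each facility an independent Poisson clock of rate $y_i$, and add the set $S_3$ of facilities whose clocks ring by time $\alpha=\gamma_1-1$.

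By independence,
$$\mathbb E\,g(S_1\cup S_3)\le\mathbb E\,g(S_1)+(2\alpha+\alpha^2)Q(y,y)\le(\rho_1+\mathcal O(\epsilon))\,G.$$
The sets $S_0$ and $S_2$ add $\mathcal O(\epsilon G)$, as in Section 2.

For a client $j$, thin each clock to rate $x_{ij}$. With probability $1-e^{-\alpha}$ one of these clocks rings, and the first to ring has expected distance $V_j$ from $j$. Up to the errors in Lemma 2.5(a), the client's expected cost is at most
$$(1-e^{-\alpha})V_j+e^{-\alpha}(1+2/e)V_j=\rho_1V_j .$$

**Hardness.** Apply the construction of Section 5 to an instance of Theorem 5.2 with $M=5$, using one variable and one label. All facilities are then at mutual distance $2$. Set $\kappa=e^{-\gamma_1}/\gamma_1\approx0.228$. We may assume $h\ge1/\eta$, since otherwise the instance can be solved by enumeration.

In the first case, $\mathrm{OPT}\le(1+\kappa)n$. In the second, solutions with more than $5h$ facilities cost at least $12.5\,\kappa n>\rho_1(1+\kappa)n$. A solution with $xh\le5h$ facilities costs at least
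$$n\,\big(1+2e^{-x}+\kappa x^2-\mathcal O(\eta)\big).$$
The function $1+2e^{-x}+\kappa x^2$ is minimized at $x=\gamma_1$, where it equals $\rho_1(1+\kappa)$. Taking $\eta$ small completes the proof. □
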